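# How Long Can Multitask Learning Stay Ahead in Continual Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

When tasks conflict, an agent that restarts on every task eventually beats one that keeps training on all past tasks. The task duration at which this happens has been bounded for strongly convex linear regression, and has been described as inversely proportional to the *instability* of the sequence. We determine its worst-case value, up to absolute constants, for gradient descent on arbitrary smooth convex tasks. Let $\rho$ be the normalized inverse instability, $K$ the number of tasks, $\eta$ the learning rate and $L$ the smoothness constant. The value is

$$\frac1{\eta L}\left(\rho+\frac{\rho^{p}}{(1+K/\rho)^{p-1}}\right).$$

Here $p=2$ for least squares, and also for two convex tasks. For three or more convex tasks, $p=(3+\sqrt5)/2$, the square of the golden ratio. The bound involves neither the dimension nor a condition number. In particular, the inverse-instability law holds uniformly over sequences exactly when $K$ is at least of order $\rho^2$.

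## 1 Introduction

Continual learning methods are often designed to imitate joint training on all tasks seen so far. This limits forgetting, but it need not minimize the error made during learning (Kumar et al., 2023). The paper *Is Multitask Learning All We Need in Continual Learning?* (Anonymous, n.d.) studies the question through two agents. The *single-task* (ST) agent restarts on each task. The *multi-task* (MT) agent keeps its parameters and descends the average of all losses seen so far. The main theorem of that paper concerns strongly convex linear regression. It states that positive instability yields a finite *critical task duration*, beyond which ST has the lower lifelong error.

The threshold in that theorem diverges as the smallest curvature tends to zero. Its proof also treats the transient error of MT as nonnegative. That transient can be negative, because on its way to the joint optimum MT may fit the current task much better than the joint optimum does. To bound the critical duration, one has to know how long this can last.

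We answer this question for all smooth convex tasks. The upper bound rests on a lower bound for the error that MT accumulates along its actual trajectory. Explicit task sequences match it in the instability, the number of tasks and the learning rate simultaneously. For strongly convex regression we also give a bound that accounts for the transient and is never more than a constant times the earlier threshold.

## 2 Background: From Existence to Sharp Rates

Anonymous (n.d., Theorems 4, 14 and 15) consider least-squares tasks whose curvature is at least $m>0$. They give the threshold

$$\hat h=\frac{V}{\big(1-(1-\eta m)^2\big)\,\Delta^I},\tag{1}$$

where $V$ is the average loss at initialization and $\Delta^I$ is the average instability.

The closest later work is Lanzillotta et al. (2026). Their Lemma 6 gives existence of a critical duration for general learning processes, assuming that the cumulative transient errors are sublinear in the duration. It expresses the break-even point as the difference of those transients divided by the instability. They also derive closed forms for quadratic models. In that lemma the transients are inputs, and they depend on the duration themselves. We control them uniformly over a class of problems, and find that they change the exponent of the instability.

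Our argument borrows from online learning. The instability is the loss of the "be-the-leader" strategy, which is at most the loss of the best fixed parameter (Kalai & Vempala, 2005). Lower bounds on a learner's loss that hold for every sequence were developed by Gofer & Mansour (2016) and Guzmán et al. (2021). We telescope the cumulative objective as the latter do. Their follow-the-regularized-leader learners minimize that objective exactly and are charged before seeing the new loss. The MT agent minimizes it inexactly and is charged while training on the new loss.

Coordinate chains (Nesterov, 2004) and Huber losses (Drori & Teboulle, 2014) are standard ingredients of optimization lower bounds, and we use both. Ma & Zhang (2026) use Huber chains to study the heavy-ball method, where a golden ratio arises from a different recurrence.

## 3 Setup: the Average Lifelong Error

There are $K\ge2$ tasks with losses $R_1,\dots,R_K:\mathbb R^d\to[0,\infty)$, and an initialization $\theta_0$.

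**Assumption 1 (Smooth convex tasks).** Each $R_k$ is convex and $L$-smooth, meaning that its gradient is $L$-Lipschitz. It vanishes at some $\theta_k^\star$ with $\|\theta_k^\star-\theta_0\|\le D$. The learning rate satisfies $0<\eta\le1/L$.

The requirement $\min R_k=0$ is only a normalization. A *least-squares* task has $R_k(\theta)=\frac12\|\theta-\theta_k^\star\|^2_{\Sigma_k}$, where $\|x\|_\Sigma^2=x^\top\Sigma x$ and $0\preceq\Sigma_k\preceq LI$. The matrix $\Sigma_k$ may be singular. We write $F_k=R_1+\dots+R_k$ and $F_0=0$.

**Gradient descent agents.** Each agent takes $h$ gradient steps per task, with learning rate $\eta$. On task $k$, ST starts at $\theta_0$ and descends $R_k$. MT starts where it finished task $k-1$, or at $\theta_0$ if $k=1$, and descends $F_k/k$.

Let $\theta^{\mathcal A}_{k,t}$ be the parameter of agent $\mathcal A$ after $t$ steps of task $k$, and let $T=Kh$. The average lifelong errors and their difference are

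$$\mathsf v^{\mathcal A}=\frac1T\sum_{k=1}^K\sum_{t=1}^hR_k(\theta^{\mathcal A}_{k,t}),\qquad \Delta_T=\mathsf v^{ST}-\mathsf v^{MT}.$$

We use the same loss for training and evaluation. Section 4.2 relaxes this.

## 4 Multitask stays ahead for a polynomial time

### 4.1 Instability and Critical Task Duration

Let $\theta^\star_{[1,k]}$ be a minimizer of $F_k$, which we assume exists. The *instability* is

$$\Delta^I=\frac1K\sum_{k=1}^KR_k(\theta^\star_{[1,k]}).$$

Our results hold for every choice of these minimizers. Since $\min F_k\ge\min F_{k-1}+R_k(\theta^\star_{[1,k]})$, we have the be-the-leader inequality

$$K\Delta^I\le\min F_K\le F_K(\theta_0)\le KLD^2/2.\tag{2}$$

Thus $LD^2/(2\Delta^I)\ge1$ is a scale-free inverse instability.

**Definition 2 (Critical task duration).** Let $\bar h=\sup\{h\ge1:\Delta_T\ge0\}$, with $\bar h=0$ if the set is empty. ST is strictly better for every $h>\bar h$.

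This is the crossing of the two agents, as in Theorems 14 and 15 of Anonymous (n.d.). Their Proposition 1 instead uses a proxy that omits the MT transient.

### 4.2 Prediction with Smooth Convex Loss

Put $p_\star=(3+\sqrt5)/2\approx2.618$. Our first result limits how much MT can gain from not having converged.

**Proposition 3 (Error floor of the MT agent).** *Under Assumption 1, if $\eta Lh\ge1$ then*

$$\mathsf v^{MT}\ \ge\ \frac{(\eta Lh)^{1/p_\star-1}}{300}\cdot\frac{\min F_K}{K}.$$

*For least-squares tasks, $p_\star$ can be replaced by $2$.*

Since $\mathsf v^{ST}\le D^2/(2\eta h)$, this already bounds $\bar h$ without a condition number. The main theorem adds the dependence on $K$ and shows that the result is optimal. Define

$$\Phi_p(\rho,K)=\rho+\frac{\rho^p}{(1+K/\rho)^{p-1}}.$$

**Theorem 4 (Sharp critical task duration).** *There are absolute constants $c,C,\rho_0>0$ with the following property. Consider one of these classes of sequences satisfying Assumption 1, with the indicated exponent:*

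- *least-squares tasks with any $K\ge2$, and $p=2$;*
- *convex tasks with $K=2$, and $p=2$;*
- *convex tasks with any $K\ge3$, and $p=p_\star$.*

*(a) Every sequence in the class with $\Delta^I>0$ and $LD^2/(2\Delta^I)\le\rho$ satisfies*

$$\bar h\le C\,\frac{\Phi_p(\rho,K)}{\eta L}.$$

*(b) For every admissible $K$, every $L>0$, every $0<\eta\le1/L$ and every $\rho\ge\rho_0$, some sequence in the class has $\Delta^I>0$, $LD^2/(2\Delta^I)\le\rho$ and*

$$\bar h\ge c\,\frac{\Phi_p(\rho,K)}{\eta L}.$$

The worst-case order of $\eta L\bar h$ is therefore as follows.

| | $K\le\rho$ | $\rho\le K\le\rho^2$ | $K\ge\rho^2$ |
|---|---|---|---|
| Least squares | $\rho^2$ | $\rho^3/K$ | $\rho$ |
| Convex, $K\ge3$ | $\rho^{2.618\ldots}$ | $\rho^{4.236\ldots}/K^{1.618\ldots}$ | $\rho$ |

The least-squares examples have dimension at most four. The convex examples have dimension $O(\log\log\rho)$, and at most one of their tasks is not a least-squares task.

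When a curvature bound is available, the next result complements Theorem 4.

**Proposition 5 (Strongly convex regression).** *Consider least-squares tasks with $\Sigma_k\succeq mI\succ0$ and $\Delta^I>0$. Let $V=F_K(\theta_0)/K$ and $W=\frac1{2\eta K}\sum_k\|\theta_0-\theta_k^\star\|^2$. Then*

$$\bar h\le\max\left\{\frac{8W}{\Delta^I},\ \frac1{\eta m}\log\frac{20V}{\Delta^I}\right\}\le16\,\hat h.$$

In (1), the factor $1/(\eta m)$ multiplies $V/\Delta^I$. Here it multiplies only its logarithm.

**A note on test losses.** Suppose that errors and instability are measured with test losses $\mathcal R_k$ satisfying $\nu^{-1}R_k\le\mathcal R_k\le\nu R_k$ for some $\nu\ge1$. In noiseless regression, this says that the empirical and population covariances are comparable. Theorem 4(a) then holds with $\nu^3\rho$ in place of $\rho$ in the bound (Appendix A.3).

### 4.3 Illustration on a simple setting

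This subsection gives intuition only. The proofs are in Appendix A.

Take a small $a>0$, a much smaller $\xi>0$, and the two tasks

$$R_1=\tfrac12\big(a(x-1)+\xi y\big)^2,\qquad R_2=\tfrac12x^2+\tfrac12(\xi y)^2.$$

At the joint optimum, $R_2$ is of order $a^2$, and so is the instability. Gradient descent, however, barely moves $y$. During the second task it settles near $x=a^2$ and pays only about $a^4$ per step. A constant head start for MT therefore lasts about $a^{-4}$ steps. This is the exponent $2$.

The golden ratio arises because, with general convex losses, old tasks can carry MT a long way towards the minimizers of the new task. Normalize the cumulative error on the new task to one. Suppose that after $t$ steps the joint loss exceeds its value at the end of the previous task by at most $t^{-\alpha}$.

Within the first $t^\alpha$ steps, some iterate has current loss at most $t^{-\alpha}$. The descent inequality places this iterate within distance $t^{\alpha(1-\alpha)/2}$ of the start. Using it as a comparator bounds the excess at time $t$ by $t^{-\alpha}+t^{\alpha(1-\alpha)/2-1/2}$. The two terms balance when $\alpha^2-3\alpha+1=0$, that is, at $\alpha=1/p_\star$. A chain of coordinates with rapidly growing time scales attains this balance.

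## 5 Discussion and Conclusion

For smooth convex tasks, positive instability makes restarting preferable after a duration polynomial in the inverse instability, however ill-conditioned the tasks are. For very long sequences, the worst-case duration is inversely proportional to the instability. For shorter ones it can be much larger, and its exponent depends on the loss. Instability measured at convergence can therefore substantially underestimate how long joint training remains useful.

## References

Anonymous. Is multitask learning all we need in continual learning? Manuscript under double-blind review, n.d.

Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming*, 145, 2014.

E. Gofer and Y. Mansour. Lower bounds on individual sequence regret. *Machine Learning*, 103, 2016.

C. Guzmán, N. A. Mehta, and A. Mortazavi. Best-case lower bounds in online learning. arXiv:2106.12688, 2021.

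A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71, 2005.

S. Kumar, H. Marklund, A. Rao, Y. Zhu, H. J. Jeon, Y. Liu, and B. Van Roy. Continual learning as computationally constrained reinforcement learning. arXiv:2307.04345, 2023.

G. Lanzillotta, M. Samiei, D. Precup, R. Pascanu, and C. Vernade. To retain or to adapt? Generalizing continual learning. arXiv:2607.05609, 2026.

J. Ma and J. Zhang. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656, 2026.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

# Appendices

## A Theoretical proofs

**Notation.** We write $\theta_{k,t}=\theta^{MT}_{k,t}$. The MT parameter at the end of task $k$ is $\bar\theta_k=\theta_{k,h}$, with $\bar\theta_0=\theta_0$. Its cumulative error on task $k$ is $c_k=\sum_{t=1}^hR_k(\theta_{k,t})$. All constants in $O(\cdot)$ are absolute.

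Multiplying all losses by a constant and dividing $\eta$ by that constant preserves the trajectories, $\eta L$, $LD^2/\Delta^I$ and $\bar h$. We may therefore fix $L$ as convenient.

### A.1 Gradient descent dynamics

We use three standard facts (Nesterov, 2004). A nonnegative $1$-smooth function satisfies $\|\nabla R\|^2\le2R$. If $F$ is convex and $1/\gamma$-smooth, and $x^+=x-\gamma\nabla F(x)$, then

$$F(x^+)\le F(x)-\frac{\|x^+-x\|^2}{2\gamma}.\tag{3}$$

Together with convexity, (3) gives $F(x^+)\le F(y)+(\|x-y\|^2-\|x^+-y\|^2)/(2\gamma)$ for every $y$.

Summing the last inequality over a task, for each agent, gives

$$T\mathsf v^{ST}\le\frac1{2\eta}\sum_k\|\theta_0-\theta_k^\star\|^2\le\frac{KD^2}{2\eta},\tag{4}$$

$$\sum_{t=1}^h\big(F_k(\theta_{k,t})-F_k(y)\big)\le\frac k{2\eta}\big(\|\bar\theta_{k-1}-y\|^2-\|\bar\theta_k-y\|^2\big).\tag{5}$$

Suppose that $F_j(\theta^\dagger)=0$. Then (5) shows that $\|\bar\theta_k-\theta^\dagger\|$ is nonincreasing for $k\le j$. It also shows that, for $0\le i<j$,

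$$\eta\sum_{k=i+1}^jc_k\le\frac j2\,\|\bar\theta_i-\theta^\dagger\|^2.\tag{6}$$

### A.2 The cost of a single task

The following lemma says that the joint loss can increase from one task to the next only if MT accumulates error on the new task.

**Lemma 6.** *Let $L=1$, $\gamma=\eta/k$ and $\delta_k=F_k(\bar\theta_k)-F_{k-1}(\bar\theta_{k-1})$. Then*

$$\delta_k\le300\,\gamma c_k\max\{(\gamma h)^{-1},(\gamma h)^{-\alpha}\}\tag{7}$$

*with $\alpha=1/p_\star=(3-\sqrt5)/2$. If $R_k$ is a least-squares task, (7) holds with $\alpha=1/2$. In all cases,*

$$\delta_k\le12c_k/h+\sqrt{2c_k/h}\;\|\bar\theta_{k-1}-\theta_k^\star\|.\tag{8}$$

**Proof.** For $k=1$, (3) gives $\delta_1\le c_1/h$, which implies both bounds. Let $k\ge2$, so that $\gamma\le1/k\le1/2$. Write $R=R_k$, $G=F_{k-1}$, $F=G+R$, $c=c_k$ and $x_t=\theta_{k,t}$. Set

$$r_t=R(x_t),\qquad \ell_t=\|x_t-x_0\|,\qquad \phi_t=F(x_t)-G(x_0).$$

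The sequence $\phi_t$ is nonincreasing and $\phi_h=\delta_k$. We may assume $\phi_h>0$, so every $\phi_t$ is positive.

*Step 1: the first update.* We have $\nabla G(x_0)=-(x_1-x_0)/\gamma-\nabla R(x_0)$ and $\|\nabla R(x_0)\|\le\sqrt{2r_1}+\ell_1$. Since $G$ is $(k-1)$-smooth,

$$\phi_1\le r_1+\sqrt{2r_1}\,\ell_1-\Big(\frac1\gamma-\frac{k+1}2\Big)\ell_1^2\le r_1+\sqrt{2r_1}\,\ell_1-\frac{\ell_1^2}{4\gamma}.$$

Using $\sqrt{2r_1}\,\ell_1\le4\gamma r_1+\ell_1^2/(8\gamma)$, we get $\phi_1+\ell_1^2/(8\gamma)\le3r_1$. Hence $c>0$ and

$$\phi_1+\frac{\ell_1^2}{2\gamma}\le12r_1.\tag{9}$$

*Step 2: separate comparators for the old and new losses.* Apply convexity to $G$ with comparator $x_0$, and to $R$ with an arbitrary comparator $y$. This gives

$$\phi_t\le R(y)+\langle\nabla F(x_t),x_t-x_0\rangle+\langle\nabla R(x_t),x_0-y\rangle.$$

By (3), $\phi_{t+1}\le\phi_t-\frac\gamma2\|\nabla F(x_t)\|^2$. Expanding $\ell_{t+1}^2$, we obtain for $1\le t<h$

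$$\phi_{t+1}+\frac{\ell_{t+1}^2-\ell_t^2}{2\gamma}\le R(y)+\langle\nabla R(x_t),x_0-y\rangle\le R(y)+\sqrt{2r_t}\,\|y-x_0\|.\tag{10}$$

Sum over $1\le t<n$ and add (9). Monotonicity of $\phi_t$ and Cauchy–Schwarz give

$$\phi_n\le R(y)+\frac{12c}n+\sqrt{\frac{2c}n}\,\|y-x_0\|\qquad(1\le n\le h).\tag{11}$$

Taking $y=\theta_k^\star$ and $n=h$ proves (8).

Replacing each loss $f$ by $\lambda^{-2}f(\lambda\,\cdot)$, and each iterate by $x_t/\lambda$, preserves smoothness and the dynamics. Both sides of (7) scale by $\lambda^{-2}$. We may thus assume $\gamma c=1$.

*Step 3: early iterates stay close.* Let $n_0=\lceil1/\gamma\rceil$, so that $1\le\gamma n_0\le3/2$. Let $\ell=\max_{t\le\min(n_0,h)}\ell_t$. Use (10) with $y=x_t$ at step $t$, sum, and add (9). This yields

$$\ell^2\le24\gamma c+2\gamma c+2\gamma\ell\sqrt{2n_0c}\le26+4\ell,$$

so $\ell\le8$.

If $\gamma h<1$, take for $y$ in (11) an iterate with $r_t\le c/h$. Then $\phi_h\le13/(\gamma h)+8\sqrt{2/(\gamma h)}\le25/(\gamma h)$, which proves (7). From now on $\gamma h\ge1$, and so $h\ge n_0$.

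*Step 4: least squares.* Some $1\le t\le n_0$ has $r_t\le c/n_0\le1$. Since $\sqrt R$ is $1/\sqrt2$-Lipschitz, $\sqrt{R(x_0)}\le1+8/\sqrt2<7$. For $y=\theta_k^\star$ and every $t$, Cauchy–Schwarz in the $\Sigma_k$ inner product gives

$$\langle\nabla R(x_t),x_0-y\rangle\le2\sqrt{r_tR(x_0)}\le14\sqrt{r_t}.$$

Summing the first inequality of (10) and adding (9) gives $\phi_h\le12/(\gamma h)+14/\sqrt{\gamma h}$. This proves (7) with $\alpha=1/2$.

*Step 5: general convex losses.* Let $\alpha=(3-\sqrt5)/2$ and $\beta=(1-\alpha)/2$. These satisfy $\alpha\beta-\frac12=-\alpha$. Define

$$\Lambda=\max_{n_0\le n\le h}(\gamma n)^\alpha\phi_n.$$

For $n_0\le n<t\le\min(2n,h)$, Cauchy–Schwarz and (3) give

$$\|x_t-x_n\|^2\le2\gamma n(\phi_n-\phi_t)\le2\Lambda(\gamma n)^{2\beta}.$$

Chain this bound along $n=n_0,2n_0,4n_0,\dots$, and use Step 3. Since $\sqrt2/(1-2^{-\beta})<8$,

$$\ell_t\le8+8\sqrt\Lambda\,(\gamma t)^\beta\qquad(t\le h).\tag{12}$$

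Let $n$ attain $\Lambda$ and put $\sigma=\gamma n\ge1$. The integer $U=\lceil\sigma^\alpha/\gamma\rceil$ satisfies $U\le n$ and $\gamma U\le\frac32\sigma^\alpha$. Some $1\le t\le U$ has $r_t\le c/U\le\sigma^{-\alpha}$. By (12), this iterate has $\ell_t\le(8+10\sqrt\Lambda)\sigma^{\alpha\beta}$. Taking $y=x_t$ in (11),

$$\Lambda\sigma^{-\alpha}\le\sigma^{-\alpha}+12\sigma^{-1}+\sqrt2\,(8+10\sqrt\Lambda)\,\sigma^{\alpha\beta-1/2}.$$

Hence $\Lambda\le25+15\sqrt\Lambda$, and so $\Lambda<300$. ∎

### A.3 Upper bounds

Take $L=1$ and put $\tau=\eta h$. With $\alpha$ as in Lemma 6, inequality (7) reads

$$\delta_k\le300\,\eta c_k\max\{\tau^{-1},\,k^{\alpha-1}\tau^{-\alpha}\}.\tag{13}$$

**Proof of Proposition 3.** For $\tau\ge1$, the maximum in (13) is at most $\tau^{-\alpha}$. Therefore

$$\min F_K\le F_K(\bar\theta_K)=\sum_k\delta_k\le300\,\tau^{1-\alpha}K\mathsf v^{MT}.\qquad∎$$

**Proof of Theorem 4(a).** Let $\iota=D^2/(2\rho)$, so that $0<\iota\le\Delta^I$. Suppose that $\Delta_T\ge0$ at duration $h$. By (4),

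$$\eta\sum_kc_k\le KD^2/2=K\rho\iota.\tag{14}$$

We first find an index $k_0<K$ such that

$$F_{k_0}(\bar\theta_{k_0})\le K\iota/2,\qquad k_0+1\ge\tfrac18(1+K/\rho).\tag{15}$$

Let $n=\lfloor K/(4\rho)\rfloor$. If $n=0$, take $k_0=0$. Otherwise apply (5) with $y=\theta_0$, divide by $kh$, and sum over $k\le n$. Since $F_k$ is nonincreasing during task $k$,

$$\sum_{k\le n}\frac{F_k(\bar\theta_k)}k\le\sum_{k\le n}\frac{F_k(\theta_0)}k\le\frac{nD^2}2.$$

So some $k_0\in(n/2,n]$ has $F_{k_0}(\bar\theta_{k_0})\le k_0D^2\le K\iota/2$. In both cases $k_0+1\ge n/2+1$, and (15) follows.

By (2) and (15), $\sum_{k>k_0}\delta_k\ge K\iota/2$. Combining this with (13) and (14),

$$1\le600\rho\,\max\{\tau^{-1},\,(k_0+1)^{\alpha-1}\tau^{-\alpha}\}.$$

With $p=1/\alpha$, this gives

$$\tau\le\max\{600\rho,\ (600\rho)^p(k_0+1)^{1-p}\}=O(\Phi_p(\rho,K)).$$

This settles the first and third classes.

For two convex tasks, (5) gives $\|\bar\theta_1-\theta_1^\star\|\le D$, and hence $\|\bar\theta_1-\theta_2^\star\|\le3D$. Using $\delta_1\le c_1/h$, (8) and (14),

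$$\frac{D^2}\rho=2\iota\le\delta_1+\delta_2\le\frac{12D^2}\tau+\frac{3\sqrt2\,D^2}{\sqrt\tau}.$$

Since $\rho\ge1$, this forces $\tau\le289\rho^2$. Finally, $\Phi_2(\rho,2)\ge\rho^2/3$. ∎

For the note on test losses, suppose that MT is no worse than ST in test error. Then $\eta\sum_kc_k\le\nu^2KD^2/2$. The training instability is also at least $\nu^{-1}$ times the test instability. The proof above therefore applies with $(\nu D,\nu^3\rho)$ in place of $(D,\rho)$.

### A.4 Lower bounds: reduction and least squares

In Sections A.4–A.6 we take $L=2$, $\eta\le1/2$ and $\theta_0=0$. Fix $K\ge2$ and a real number $r\ge1$.

**Definition 7.** A *seed* with duration $h\ge1/\eta$ and constant $A$ is a list of at most $K$ tasks satisfying Assumption 1 with $D=2$, such that joint minimizers exist and, for every choice of them,

$$\eta\sum_kc_k\le AK,\qquad\sum_kR_k(\theta^\star_{[1,k]})\ge\frac K{32r}.$$

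**Lemma 8 (Shared feature).** *A seed yields a sequence of $K$ tasks with $\bar h\ge h$ and $LD^2/(2\Delta^I)\le32(4+64A)\,r$. A least-squares seed yields a least-squares sequence.*

**Proof.** Pad the list with zero losses to length $K$. Add a new coordinate $o$, and add $\frac12(o-B)^2$ to every task, where $B^2=64A$. The new term contributes no instability, and we may take $D^2=4+B^2$. This gives the bound on the ratio.

The coordinate $o$ evolves independently of the others. Let

$$P=\frac{B^2}2\sum_{t\ge1}(1-\eta)^{2t}\ge\frac{B^2}{16\eta}.$$

On this coordinate MT pays at most $P$ over its whole lifetime. ST pays at least $\frac34P$ on each task, because $\eta h\ge1$. Thus

$$T\Delta_T\ge\big(\tfrac34K-1\big)P-\frac{AK}\eta\ge\frac{KP}4-\frac{AK}\eta\ge0.\qquad∎$$

**Lemma 9 (Linear term).** *There is a least-squares seed with $A=4$ and $\eta h\ge r$.*

**Proof.** Take $R_k(x)=\frac12(x-(-1)^kr^{-1/2})^2$ for $k\le K$, and $h=\lceil r/\eta\rceil$. MT stays in $[-r^{-1/2},r^{-1/2}]$, so it pays at most $2/r$ per step, while $\eta h\le2r$. For each even $k$ the joint minimizer is $0$, where $R_k=1/(2r)$. ∎

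The other two seeds use the parameters

$$E=K/r,\qquad n=\lceil E\rceil,\qquad u=r/n,\qquad b=Eu=K/n\ge1.$$

We assume $u\ge400$. If $n\ge2$, then $K>r(n-1)\ge4n$. Consequently $2n+1\le K$ whenever $K\ge3$, and $2n+3\le K$ whenever $K\ge5$.

Both seeds rely on the following observations. We write $k_*$ for the length of the seed.

*A slow coordinate.* One coordinate $y$ enters only through $q=\xi y$. For $\xi>0$, the losses at the joint minimizers do not depend on $\xi$. For fixed $h$, the finite sum $\sum_kc_k$ is continuous in $\xi$. It therefore suffices to bound this sum at $\xi=0$, check that the smoothness constants there are strictly below $2$, and then choose $\xi>0$ small enough.

*The joint optimum.* Suppose that the terms of $F_{k_*}$ containing $q$ or a coordinate $w$ are

$$\tfrac E2(w-z)^2+\tfrac N2(w+q-1)^2+\tfrac E2q^2,\qquad N\ge E,$$

where $z$ is a rescaling of another coordinate. For $\xi>0$, stationarity in $w$ and $q$ gives $E(w-z)=N(1-w-q)=Eq$. Hence $z+(2+E/N)q=1$, and every minimizer satisfies

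$$\max\{z,q\}\ge1/4.\tag{16}$$

*An invariant box.* At $\xi=0$, the variables $z$, $z_j$ and $w$ below remain in $[0,1]$. Indeed, on task $k$ each is updated as $v^+=v+\sum_i\lambda_i(v_i-v)$. Here each $v_i$ is $0$, $1$ or another such variable, and $\lambda_i\ge0$. Each of the $k$ losses contributes at most $2\eta/k$ to $\sum_i\lambda_i$, so the update is a convex combination.

**Lemma 10 (Least squares).** *If $u\ge400$, there is a least-squares seed with $A=O(1)$ and $\eta h\ge nu^2$.*

**Proof.** First let $K\ge3$. Use coordinates $(x,w,y)$ and put $z=x/\sqrt b$. The $k_*=2n+1$ tasks are, in order:

- $n$ copies of $\frac E{2n}(w-z)^2$;
- $n$ copies of $\frac12(w+q-1)^2$;
- the task $\frac12x^2+\frac E2q^2$.

Each has a zero of norm at most $1$. At $\xi=0$, each has smoothness constant at most $1+1/u$. Since $b\ge E$, the last loss is at least $\frac E2(z^2+q^2)$. By (16), it is at least $E/32$ at the joint minimizer.

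Now set $\xi=0$, $\gamma=\eta/k_*$ and $h=\lceil u^2/\gamma\rceil$, so that $\eta h\ge nu^2$. The first $2n$ tasks vanish at $z=w=1$, a point of squared norm $1+b$. By (6), $\eta\sum_{k<k_*}c_k\le n(1+b)\le2K$.

During the last task, $z^+=z+\gamma\big((w-z)/u-z\big)$. Thus $0\le z(t)\le(1-\gamma)^t+1/u$, and

$$\gamma c_{k_*}\le b\Big(\gamma\sum_{t\ge1}(1-\gamma)^{2t}+\frac{\gamma h}{u^2}\Big)\le3b.$$

Hence $\eta c_{k_*}\le3k_*b\le9K$.

If $K=2$, then $n=1$ and $b=2$. Drop $w$, and replace the first two tasks by the single task $\frac E2(z+q-1)^2$. It has a zero of norm $\sqrt2$, and its smoothness constant at $\xi=0$ is $1/u$. Stationarity in $q$ gives $z+2q=1$, so (16) still holds. The cost bounds hold with $k_*=2$ and $w$ replaced by $1$. ∎

### A.5 Lower bounds: the golden-ratio chain

**Lemma 11.** *If $K\ge3$ and $u\ge400$, there is a seed with $A=O(1)$ and $\eta h\ge nu^{p_\star}/30$.*

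**Proof.** Write $p=p_\star$ and $\alpha=1/p$, so that $p+\alpha=3$.

*Step 1: time scales.* Let $J$ be the largest integer with $(u/8)^{\alpha^J}\ge4$. Since $u\ge400$, we have $J\ge1$. Define

$$u_j=8\,(u/8)^{p^{\,j-J}}\qquad(0\le j\le J+1).$$

Then $u_J=u$, $u_{J+1}\ge u^p/30$ and $4\le u_0/8<4^p$. Moreover,

$$\frac{u_j}{u_{j-1}}=\Big(\frac{u_j}8\Big)^{1-\alpha}\ge4^{p-1}>8,\qquad\frac{u_1}{u_0}<400,\qquad u_{j+1}u_{j-1}=\frac{u_j^3}8.$$

The last identity is where $p+\alpha=3$ is used.

Put $E_j=2^{j-J}b/u_j$ for $0\le j\le J$. Thus $E_J=E$ and $E_{j-1}\ge4E_j$. For $1\le j\le J$, define $s_j>0$ and $\epsilon_j$ by

$$s_j^2=u_jE_{j-1},\qquad\epsilon_j=\frac{E_j}{s_j^2}=\frac{2u_{j-1}}{u_j^2}=\frac{u_j}{4u_{j+1}}\le\frac1{32}.\tag{17}$$

Since $s_j^2\le2^{j-1-J}bu^{1-\alpha}$, we have

$$S:=1+\sum_{j=1}^Js_j^2\le2bu^{1-\alpha}.\tag{18}$$

*Step 2: the tasks.* Use coordinates $(x_1,\dots,x_J,w,y)$ and put $z_j=x_j/s_j$. Let $H_\epsilon$ be the Huber function, equal to $z^2/2$ for $|z|\le\epsilon$ and to $\epsilon|z|-\epsilon^2/2$ otherwise.

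Let $E'=\min\{E,u^{\alpha-1}\}$. Set $n'=0$ if $E'=E$, and $n'=n$ otherwise. The $k_*=2n'+3$ tasks are, in order:

- $R_1=\frac12\sum_{j=1}^{J-1}E_j(z_{j+1}-z_j)^2+\frac{E'}2(w-z_J)^2$;
- $R_2=\frac12(w+q-1)^2$;
- $n'$ copies of $\frac{E-E'}{2n}(w-z_J)^2$, followed by $n'$ copies of $R_2$;
- $R_{k_*}=\frac{E_0}2z_1^2+\sum_{j=1}^Js_j^2H_{\epsilon_j}(z_j)+\frac E2q^2$.

If $K\le4$, then $E\le4/u\le u^{\alpha-1}$, so $n'=0$. If $n'=0$, then $E\le1$ and $n=1$. In all cases, therefore, $n\le k_*\le\min\{K,5n\}$.

Each task is convex and has a zero of norm at most $1$. At $\xi=0$, the smoothness constant of $R_1$ is at most $2\max\{E',\max_j(1/u_j+\epsilon_j)\}<1$. Those of the other tasks are at most $1+1/32$.

For $\xi>0$, the function $F_{k_*}$ is coercive and the earlier sums are nonnegative quadratics, so all joint minimizers exist. Inequality (16) applies with $z=z_J$ and $N=n'+1\ge E$. If $q\ge1/4$, then $R_{k_*}\ge E/32$. If $z_J\ge1/4$, then $R_{k_*}\ge E(z_J-\epsilon_J/2)\ge E/32$. This is the required instability.

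Set $h=\lceil k_*u_{J+1}/\eta\rceil$, so that $\eta h\ge nu^p/30$. It remains to show that $\eta\sum_kc_k=O(K)$ at $\xi=0$. There $y$ stays at $0$, and we omit it.

*Step 3: the first two tasks.* The origin minimizes $R_1$, so $c_1=0$. On task 2, put $\gamma=\eta/2$ and $v_t=1-w(t)\in[0,1]$, and continue the recursion for all $t\ge0$. We have $v_{t+1}\le(1-\gamma)v_t+\gamma E'$, and hence $v_t\le(1-\gamma)^t+E'$.

The loss $R_1$ is invariant under a common shift of $z_1,\dots,z_J,w$. It follows that $w+\sum_js_j^2z_j$ increases by exactly $\gamma v_t$ at step $t$. This quantity stays in $[0,S]$, so $\gamma\sum_{t\ge0}v_t\le S$. By (18),

$$\eta c_2=\gamma\sum_{t=1}^hv_t^2\le\gamma\sum_{t\ge0}(1-\gamma)^t+E'\gamma\sum_{t\ge0}v_t\le1+E'S\le3b.$$

*Step 4: the intermediate tasks.* These occur only when $E>E'=u^{\alpha-1}$. Let $\theta^\dagger$ be the point with $z_1=\dots=z_J=w=1$. It has squared norm $S$, and every task except the last vanishes there.

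We have $1+1/E'+\sum_{j=1}^{J-1}1/E_j\le3/E'$. By Cauchy–Schwarz along the chain, each of $(1-w)^2$ and $(1-z_j)^2$ is at most $6F_2/E'$. Thus

$$F_2(\theta)\ge\frac{E'}{6S}\|\theta-\theta^\dagger\|^2,$$

and the quadratic $F_2$ has curvature at least $E'/(3S)$.

Now use $\eta h\ge nu^{3-\alpha}/30$ and $S\le2nu^{2-\alpha}$. They give

$$\|\bar\theta_2-\theta^\dagger\|^2\le S\,e^{-\eta hE'/(3S)}\le2b\,u^{1-\alpha}e^{-u^\alpha/180}=O(b).$$

By (6), $\eta\sum_{2<k<k_*}c_k=O(k_*b)=O(K)$.

*Step 5: the last task.* Put $\gamma=\eta/k_*$, $z_0=0$ and $z_{J+1}=w$. Split $z_j=a_j+e_j$, where $a_j=\min\{z_j,\epsilon_j\}$ and $e_j=\max\{z_j-\epsilon_j,0\}$. By (17), the update for $1\le j\le J$ is

$$z_j^+=z_j+\gamma\Big(\frac{z_{j-1}-z_j}{u_j}+\epsilon_j(z_{j+1}-z_j)-a_j\Big).\tag{19}$$

Continue the recursion to time $h+1$, and let $Z_j=\gamma\sum_{t=0}^hz_j(t)$. Summing (19), and using that all variables lie in $[0,1]$, gives

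$$\gamma\sum_{t=0}^ha_j(t)\le1+\frac{Z_{j-1}}{u_j}+\epsilon_jZ_{j+1}.\tag{20}$$

Equation (19) also gives

$$z_j^+-\epsilon_j\le e_j+\gamma\,\frac{z_{j-1}-e_j}{u_j}+(1-\gamma)(a_j-\epsilon_j).$$

The last term is nonpositive, and the sum of the other two is nonnegative. Hence $e_j^+\le e_j+\gamma(z_{j-1}-e_j)/u_j$. Summing,

$$\gamma\sum_{t=0}^he_j(t)\le u_j+Z_{j-1}.\tag{21}$$

Let $\zeta_j=Z_j/u_j$. Add (20) and (21), and use (17) and $u_{j-1}\le u_j/8$. We obtain

$$\zeta_j\le2+\tfrac14\zeta_{j-1}+\tfrac14\zeta_{j+1}\qquad(1\le j\le J).$$

Also $\zeta_0=0$ and $\zeta_{J+1}\le\gamma(h+1)/u_{J+1}\le2$. Considering the largest $\zeta_j$ shows that all of them are at most $4$.

On the invariant box, $R_{k_*}\le E_0z_1+\sum_{j=1}^JE_jz_j$. Therefore

$$\gamma c_{k_*}\le4E_0u_1+4\sum_{j=1}^JE_ju_j\le4b\,(400+2).$$

Thus $\eta c_{k_*}=O(k_*b)=O(K)$. ∎

### A.6 Proof of Theorem 4(b)

Let $A$ be an absolute constant that is valid in Lemmas 9–11. Set $\rho_0=32(4+64A)$ and $r=\rho/\rho_0\ge1$. By Lemma 8, each seed gives a sequence with $LD^2/(2\Delta^I)\le\rho$.

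Lemma 9 gives such a sequence with $\eta\bar h\ge r$. If $u\ge400$, then Lemma 10 (for $p=2$) or Lemma 11 (for $p=p_\star$) gives one with $\eta\bar h\ge nu^p/30$. If $u<400$, then $nu^p=ru^{p-1}\le400^2r$.

In every case, some sequence in the class has $\eta\bar h$ at least an absolute constant times

$$r+nu^p=r+r^pn^{1-p}.$$

Since $n\le1+K/r\le\rho_0(1+K/\rho)$, this is at least an absolute constant times $\Phi_p(\rho,K)$. ∎

### A.7 Proof of Proposition 5

Let $h$ exceed the maximum in the statement, and put $\omega=e^{-\eta mh}$. Then $\omega\le\Delta^I/(20V)\le1/20$, using (2). Write $\mu_k=\theta^\star_{[1,k]}$ and $a_k=\|\bar\theta_{k-1}-\mu_k\|$, with $\mu_0=\theta_0$ and $a_0=0$. Contraction of gradient descent gives

$$a_k\le\omega a_{k-1}+\|\mu_k-\mu_{k-1}\|.$$

For $k\ge2$, strong convexity of $F_{k-1}$ gives $\min F_k-\min F_{k-1}\ge\frac{km}4\|\mu_k-\mu_{k-1}\|^2$. Hence

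$$m\sum_kk\,\|\mu_k-\mu_{k-1}\|^2\le2R_1(\theta_0)+4\min F_K\le6KV.$$

Let $Q^2=m\sum_kka_k^2$. Minkowski's inequality gives $Q\le\sqrt2\,\omega Q+\sqrt{6KV}$, so $Q^2\le10KV$.

For $t\ge h/2$ we have $2\eta mt\ge1$, so $\lambda e^{-2\eta\lambda t}$ is decreasing on $\lambda\ge m$. Bound $\Sigma_k$ by $\sum_{i\le k}\Sigma_i$ and diagonalize the latter. This gives

$$\|\theta_{k,t}-\mu_k\|^2_{\Sigma_k}\le ka_k^2\max_{\lambda\ge m}\lambda e^{-2\eta\lambda t}\le km\omega a_k^2.$$

Consequently $R_k(\mu_k)\le2R_k(\theta_{k,t})+km\omega a_k^2$. Averaging over $h/2\le t\le h$ and over $k$,

$$\Delta^I\le4\mathsf v^{MT}+10\omega V\le4\mathsf v^{MT}+\Delta^I/2.$$

By (4), $\mathsf v^{MT}\ge\Delta^I/8>W/h\ge\mathsf v^{ST}$. This proves the first inequality.

The second follows from $W\le V/(\eta m)$, from $\hat h\ge V/(2\eta m\Delta^I)$, and from $\log(20x)\le3x$ for $x\ge1$. ∎

## B Limitations

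The results concern full-batch gradient descent with a fixed learning rate on convex tasks of equal duration. They do not cover stochastic gradients or nonconvex networks. Test error is covered only when it is comparable to training error, which can fail in overparametrized models. Theorem 4 is sharp in the worst case, and a particular sequence may cross much earlier. We have not optimized the absolute constants.
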